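# On Multiplier Methods for Smooth Constrained Minimization: An Exceptional Set of Codimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplier method for minimizing $f(x)$ subject to $h(x)=b\in R^m$, when the augmented Lagrangian is minimized over a compact set that has the solutions in its interior. Bertsekas showed that, under second order sufficiency with independent constraint gradients, an iteration with large penalty parameter $c$ multiplies the error in the multiplier by $O(1/c)$. We prove this estimate for arbitrary $C^\infty$ data, assuming neither condition, for all $b$ outside a set of Hausdorff dimension at most $m-1$. For these $b$ the method converges from every starting multiplier if the penalty parameters are large enough, and we determine the linear part of the iteration. The bound $m-1$ is attained. For $C^r$ data in $n$ variables, $r\ge2$, the bound is $m-1+2(n-m+1)/r$, and its last term cannot be lowered by more than a factor of two. The main step is a form of Alexandrov's theorem for optimal value functions with the same bound on the exceptional set.

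**1. Introduction.** Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=b,\tag{1}$$

where $x\in R^n$ and $h=(h_1,\dots,h_m)'$, the prime denoting transposition. The multiplier method of Hestenes [11] and Powell [15] finds a minimizing point $x_k$ of $L(\cdot,y_k,c_k)$, where

$$L(x,y,c)=f(x)+y'[h(x)-b]+\frac c2\|h(x)-b\|^2,$$

and then sets

$$y_{k+1}=y_k+c_k[h(x_k)-b].\tag{2}$$

Bertsekas [2, Prop. 1] proved that, for $y_k$ in any bounded set and $c_k$ large, local minimization near a solution $\bar x$ with multiplier $\bar y$ gives

$$\|x_k-\bar x\|\le M\|y_k-\bar y\|/c_k,\tag{3}$$

$$\|y_{k+1}-\bar y\|\le M\|y_k-\bar y\|/c_k.\tag{4}$$

He assumed independent constraint gradients, second order sufficiency, and Lipschitz continuous Hessians. Similar estimates are due to Polyak and Tret'yakov [14]. Estimate (4) explains the advantage of (2) over the pure penalty method: convergence is linear with bounded $c_k$ and superlinear when $c_k\to\infty$. The exact convergence ratio is found in [1], and [3, §2.2] removes the Lipschitz condition and allows $\|y_k-\bar y\|$ to be a small multiple of $c_k$.

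The hypotheses have since been weakened considerably. For starting points near a solution and multiplier, Fernández and Solodov [9] need only second order sufficiency. Izmailov, Kurennoy and Solodov [12] replace it, for equality constraints, by noncriticality of the multiplier. Rockafellar [19] and Hang and Sarabi [10] treat composite problems. Each of these results retains a second order nondegeneracy condition.

Another line of work asks what holds for most problems in a family. For convex programs, Rockafellar [18] obtains linear convergence from a Lipschitz property that holds for almost all perturbations. For sufficiently smooth nonconvex programs, Spingarn and Rockafellar [21] show that second order sufficiency and independence of the gradients hold for almost all joint perturbations of the cost and the right-hand side. For semialgebraic data, stratification gives such conclusions outside a set of lower dimension [6]. These nonconvex results perturb the cost. If only $b$ varies, second order sufficiency and noncriticality can fail for every $b$, even with $C^\infty$ data (§4).

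In this paper we leave $f$ and $h$ fixed and assume only that they are smooth. We minimize $L$ over a compact set with the solutions in its interior. For $C^\infty$ data we show that (4) holds for all $b$ outside a set of Hausdorff dimension at most $m-1$. Polynomial problems can already have an exceptional set of this dimension. For smooth problems, however, the set can contain a dense $G_\delta$, so that it cannot be found by stratification.

The proof shows that the optimal value has a second order expansion outside such a set. It approximates the data by polynomials on small boxes and uses bounds on semialgebraic complexity. This idea is Yomdin's [24], who also brought it to bear on the differentiability of maxima of smooth families [25]. We combine it with the Davenport–Schinzel bound for lower envelopes and the Marstrand–Mattila slicing theorem. A measure zero bound needs only the theorems of Sard and Alexandrov; the dimension bound is the main contribution here.

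The results are stated in §2 and proved in §3. Their sharpness is examined in §4, and inequality constraints are treated in §5.

**2. The multiplier method without second order conditions.** We make the following assumption throughout.

A. The set $X\subset R^n$ is compact, $1\le m\le n$, and $f,h$ are of class $C^r$ near $X$, where $r\in\{2,3,\dots,\infty\}$.

Both (1) and the minimization of $L$ are understood over $X$. For example, $X$ may be a small ball about a strict local solution, or a large ball containing all global solutions. The *primal functional* is

$$p(b)=\min\{f(x):x\in X,\ h(x)=b\},$$

with value $+\infty$ if there is no feasible point. We write $X(b)$ for the solution set, and call $b$ *admissible* if $X(b)$ is nonempty and lies in the interior of $X$. We put $N=n-m+1$ and

$$\tilde y=y+c[h(x)-b],$$

and write $\dim$ for Hausdorff dimension.

An admissible $b$ is *regular* if $\nabla h_1(x),\dots,\nabla h_m(x)$ are linearly independent at every $x\in X(b)$. The function $p$ has a *second order expansion* at $b$ if, for some vector $\bar y$ and symmetric matrix $H$,

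$$p(b+v)=p(b)-\bar y'v+\tfrac12v'Hv+o(\|v\|^2).\tag{5}$$

The *exceptional set* $E$ consists of the admissible $b$ that are not regular or at which $p$ has no such expansion.

PROPOSITION 1. *Let* A *hold.*

(a) *We have*
$$\dim E\le m-1+\frac{2N}{r}.$$
*In particular, $\dim E\le m-1$ if $r=\infty$. Furthermore, $E$ has Lebesgue measure zero if $r\ge N$.*

*For every admissible $b\notin E$, with $\bar y,H$ as in* (5), *there are positive scalars $c^*,\delta,M$, depending on $b$, with the following properties.*

(b) *If $c\ge c^*$ and $\eta=\|y-\bar y\|/c\le\delta$, every minimizing point $x$ of $L(\cdot,y,c)$ over $X$ is interior to $X$ and satisfies*
$$\|\tilde y-\bar y\|\le M\eta,\qquad \|h(x)-b\|\le2\eta.\tag{6}$$
*There is also a feasible point $\hat x$ with*
$$\|x-\hat x\|\le M\eta,\qquad f(\hat x)-p(b)\le M\eta^2.\tag{7}$$

(c) *As $\eta\to0$, uniformly in $c\ge c^*$ and in the choice of minimizing point,*
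$$\tilde y-\bar y=H(cI+H)^{-1}(y-\bar y)+o(\eta).\tag{8}$$

(d) *For every $y_0\in R^m$, every sequence $c_k\ge c^*$, and every choice of minimizing points, iteration* (2) *gives $y_k\to\bar y$ and $\operatorname{dist}(x_k,X(b))\to0$. Estimate* (4) *holds for all large $k$, with $M/c^*\le\frac12$.*

Thus convergence is at least linear, and it is superlinear if $c_k\to\infty$ or $H=0$. The solutions need not be isolated, and the multipliers need not be confined to a bounded set.

Parts (b) and (d) require less than (5). It suffices that $b$ be regular and satisfy the saddle point condition of Rockafellar [17]:

S. There are $\bar y\in R^m$ and $a>0$ such that $L(x,\bar y,a)\ge p(b)$ for all $x\in X$.

The next proposition establishes this and allows inexact minimization.

PROPOSITION 2. *Let* A *hold, and let $b$ be regular and satisfy* S. *Then $\bar y$ is the Lagrange multiplier at every point of $X(b)$, and there are positive $c^*,\delta,M$ with the following property. Let $c\ge c^*$, $\|y-\bar y\|\le\delta c$ and $0\le\varepsilon\le\delta$. Every $x\in X$ with*
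$$L(x,y,c)\le\min_X L(\cdot,y,c)+\varepsilon^2\tag{9}$$
*is interior to $X$. If also $\|\nabla_xL(x,y,c)\|\le\varepsilon$, then, with $\eta=\|y-\bar y\|/c+\varepsilon$,*
$$\|\tilde y-\bar y\|\le M\eta,\qquad \|h(x)-b\|\le\frac{2\|y-\bar y\|+M\varepsilon}{c},\tag{10}$$
*and* (7) *holds for some feasible $\hat x$. For exact minimization, the conclusion of Proposition* 1(d) *holds.*

The tolerances $\varepsilon=\gamma/c$ and $\varepsilon=\min\{\delta,\gamma\|h(x)-b\|\}$ correspond to the two stopping rules of [2]. For the second rule and $c\ge 2M\gamma$, (10) gives $\eta\le(1+4\gamma)\|y-\bar y\|/c$, so (4) persists with a larger constant. Unlike [2], we require the value test (9), since $L$ may have other stationary points.

These statements contain estimates (3) and (4) of [2]. Under the hypotheses there, take for $X$ a small ball about $\bar x$. Then $b$ is regular, and S holds because $\nabla_x^2L(\bar x,\bar y,a)$ is positive definite for large $a$. Feasible points satisfy $f(\hat x)-p(b)\ge\kappa\|\hat x-\bar x\|^2$ for some $\kappa>0$, so (7) gives (3). Since we use regularity, the results of [9], [12] at a given nonregular $b$ are complementary to ours.

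Without a growth condition, (7) cannot be replaced by (3). Let $g:[0,1]\to(-1,1)$ be continuous with unbounded difference quotients at every point. Take a $C^\infty$ function $f\ge0$ vanishing exactly on its graph, with $h(x)=x_1$ and $X=[0,1]\times[-1,1]$. For $b\in(0,1)$ we have $\bar y=0$, and for small $y/c$ the minimizing point is $(b-y/c,\ g(b-y/c))$. Hence (3) fails at every admissible $b$.

**3. Proofs of Propositions 1 and 2.** Both proofs use a local representation of $p$. Let $Z=[-1,1]^{n-m}$, a single point if $n=m$.

LEMMA 1. *Let $b$ be regular. There are an open ball $U$ centered at $b$ and finitely many $C^r$ maps $\Phi_i$, from a neighborhood of $\bar U\times Z$ into the interior of $X$, such that $h(\Phi_i(v,z))=v$, the set $W=\bigcup_i\Phi_i(U\times Z)$ is a neighborhood of $X(b)$, and*
$$p(v)=\min_i\min_{z\in Z}f(\Phi_i(v,z)),\qquad v\in U.\tag{11}$$
*If $K$ bounds the norms of the Hessians of $f\circ\Phi_i$ with respect to $v$ on $\bar U\times Z$, then $\frac K2\|v\|^2-p(v)$ is convex on $U$.*

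*Proof.* At each $\bar x\in X(b)$, complete $h$ to a local coordinate system by $n-m$ affine functions vanishing at $\bar x$. After scaling these functions, the inverse map $\Phi$ is defined near $\{b\}\times Z$ and has values in the interior of $X$. Finitely many of the sets $\Phi(\{b\}\times\operatorname{int}Z)$ cover the compact set $X(b)$. Hence $W$ is a neighborhood of $X(b)$ for every small ball $U$.

We have $p(v)\le f(\Phi_1(v,0))\to p(b)$ as $v\to b$. Thus all cluster points of solutions for $v$, as $v\to b$, lie in $X(b)$. For $v$ near $b$, every point of $X(v)$ therefore has the form $\Phi_i(v,z)$. Shrinking $U$ gives (11). By (11), $\frac K2\|v\|^2-p(v)$ is a maximum of convex functions. Q.E.D.

We prove Proposition 2 first, since Proposition 1 relies on it.

*Proof of Proposition* 2. Take $U,W,K$ from Lemma 1. The letter $C$ denotes constants independent of $x,y,c,\varepsilon$. Write $u=h(x)-b$ and $e=y-\bar y$.

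Suppose $x=\Phi_i(b+u,z)\in W$, and put $G(v)=f(\Phi_i(v,z))$. Differentiating $L(\Phi_i(v,z),y,c)$ with respect to $v$ gives
$$\|\nabla G(b+u)+\tilde y\|\le C\|\nabla_xL(x,y,c)\|.$$
By Taylor's theorem, whenever $b+u+v\in U$,
$$p(b+u+v)\le G(b+u+v)\le f(x)-\tilde y'v+C\|\nabla_xL(x,y,c)\|\,\|v\|+\frac K2\|v\|^2.\tag{12}$$

By S, each $x\in X(b)$ is an interior minimizing point of $L(\cdot,\bar y,a)$. Hence $\bar y$ is its Lagrange multiplier. Condition S, together with (12) at such a point, gives
$$-\frac a2\|v\|^2\le p(b+v)-p(b)+\bar y'v\le\frac K2\|v\|^2,\qquad b+v\in U.\tag{13}$$

We next locate the points satisfying (9). The function $\phi(x)=f(x)-p(b)+\bar y'u$ is bounded on $X$, and
$$L(x,y,c)-p(b)=\phi(x)+e'u+\frac c2\|u\|^2=\phi(x)+\frac c2\Big\|u+\frac ec\Big\|^2-\frac{\|e\|^2}{2c}.$$
Take $\delta\le1$ smaller than the radius of $U$. Comparing $x$ with a point of $X(b-e/c)$ and using (13), we obtain
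$$\phi(x)+\frac c2\Big\|u+\frac ec\Big\|^2\le\Big(\frac K2+1\Big)\delta^2.$$
It follows that
$$\|u\|\le\delta+Cc^{-1/2},\qquad f(x)\le p(b)+C(\delta^2+\|u\|).$$
By compactness, we may fix $\delta$ so small and $c^*$ so large that these inequalities force $x\in W$ and make $2\|u\|+\varepsilon$ smaller than the radius of $U$. In particular, $x$ is interior to $X$.

Now suppose also that $\|\nabla_xL\|\le\varepsilon$. Comparison with a point of $X(b+u)$ in (9) gives $f(x)\le p(b+u)+\varepsilon^2$. Use this and the upper bound of (13) on the right of (12), and the lower bound of (13) on the left. The result is
$$(\tilde y-\bar y)'v\le C(\|u\|^2+\varepsilon^2+\|v\|^2).$$
Choose $v$ in the direction of $\tilde y-\bar y$, and let its length decrease to $\|u\|+\varepsilon$. For a constant $C_1$ we obtain
$$\|\tilde y-\bar y\|\le C_1(\|u\|+\varepsilon).\tag{14}$$
Since $cu=(\tilde y-\bar y)-e$, for $c\ge2C_1$ this yields
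$$\|u\|\le\frac{2\|e\|+2C_1\varepsilon}{c},\qquad \|u\|+\varepsilon\le2\eta.$$
This proves (10).

The point $\hat x=\Phi_i(b,z)$ is feasible, and $\|x-\hat x\|\le C\|u\|$. Taking $v=-u$ in (12), and using (13) and (14), gives
$$f(\hat x)=G(b)\le p(b)+(\tilde y-\bar y)'u+C(\|u\|+\varepsilon)^2\le p(b)+C\eta^2.$$
This proves (7).

It remains to treat arbitrary starting multipliers. Suppose $\|e\|>\delta c$, and let $x$ be an exact minimizing point. Comparison with a point of $X(b-\delta e/\|e\|)$ gives
$$\phi(x)+e'u+\frac c2\|u\|^2\le-\delta\|e\|+\frac{K+c}{2}\delta^2\le-\frac\delta2\|e\|+\frac K2\delta^2.$$
As $\phi$ is bounded and $\|e\|>\delta c^*$, we can enlarge $c^*$ so that $e'u+\frac c2\|u\|^2\le-\delta\|e\|/4$. Then
$$\|\tilde y-\bar y\|^2=\|e+cu\|^2\le\|e\|^2-\frac{c\delta}2\|e\|\le\Big(\|e\|-\frac{c\delta}4\Big)^2.$$
Require also $c^*\ge2M$. Each iteration then either reduces the error by at least $c^*\delta/4$, or at least halves it by (10) with $\varepsilon=0$. After finitely many iterations the error remains below $\delta c^*$, and (4) holds. Finally, (7) gives $h(x_k)\to b$ and $f(x_k)\to p(b)$, so $\operatorname{dist}(x_k,X(b))\to0$. Q.E.D.

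For Proposition 1 we first study (11) along a line. We use two known tools.

*Semialgebraic sets* [22]. Sets defined from semialgebraic sets by first order formulas are semialgebraic. The fibers in $R$ of a semialgebraic subset of $R^q\times R$ have a uniformly bounded number of connected components. A semialgebraic function of one variable is $C^3$ outside a finite set.

*The Davenport–Schinzel bound* [4], [20]. Consider a sequence on $\nu$ symbols with no two adjacent terms equal and no alternating subsequence $\alpha,\beta,\alpha,\beta,\dots$, $\alpha\ne\beta$, longer than $s$. For every $\gamma>0$, its length is at most $C(s,\gamma)\nu^{1+\gamma}$.

LEMMA 2. *Let $J$ be a compact interval, let finitely many functions $F_i$ be $C^r$ near $J\times[-1,1]^d$, with $2\le r<\infty$, and put*
$$P(t)=\min_i\min_{z\in[-1,1]^d}F_i(t,z).$$
*Then $P$ has a second order expansion at every interior point of $J$ outside a set of dimension at most $2(d+1)/r$.*

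*Proof.* Fix $\gamma\in(0,\frac12)$. For $j=1,2,\dots$, put
$$\rho=2^{-j},\qquad\lambda=\rho^{(2+\gamma)/r}.$$
Constants $C$ are independent of $j$.

*Step* 1: *approximation.* Divide $J$ into $O(\lambda^{-1})$ closed intervals $I$ of length at most $\lambda$. Divide $[-1,1]^d$ into $O(\lambda^{-d})$ closed cubes $Q$ of side at most $\lambda$. Let $T$ be the Taylor polynomial of degree $r-1$ of $F_i$ at the center of $I\times Q$. On this box,
$$|F_i-T|\le C\rho^{2+\gamma},\qquad|\partial T/\partial t|\le C.$$
Hence $q(t)=\min_{z\in Q}T(t,z)$ is semialgebraic and has Lipschitz constant at most $C$ on $I$. For each $I$ we obtain functions $q_1,\dots,q_\nu$, with $\nu\le C\lambda^{-d}$, such that
$$|P-\min_\alpha q_\alpha|\le C\rho^{2+\gamma}\quad\text{on }I.\tag{15}$$

*Step* 2: *bad points.* Call $t\in I$ bad for one of these functions $q$ in the following cases:

(i) $t$ is an endpoint of $I$, or $q$ is not $C^3$ near $t$;

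(ii) case (i) does not hold, and $|q''(t)|>\rho^{-1}$;

(iii) neither previous case holds, and $|q'''(t)|>\rho^{\gamma-1}(1+q''(t)^2)^{1/2}$.

Regard the coefficients of $T$, the vertices of $I\times Q$, and the two numbers $\rho^{-1},\rho^{\gamma-1}$ as independent parameters. Each case then describes a fiber of a semialgebraic set depending only on $d$ and $r$. Each of the three sets therefore has at most $C$ components.

The components in (i) are points. On a component in (ii), $q''$ has constant sign and $|q'|\le C$, so its length is at most $C\rho$. On a component in (iii), the function $\operatorname{arsinh}q''$ has a derivative of constant sign and of magnitude greater than $\rho^{\gamma-1}$. Its values are bounded in magnitude by $\operatorname{arsinh}\rho^{-1}$. The length of that component is thus at most
$$2\rho^{1-\gamma}\operatorname{arsinh}\rho^{-1}\le C\rho^{1-2\gamma}.$$
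The bad points of $q$ are consequently covered by $C$ intervals of length $C\rho^{1-2\gamma}$.

*Step* 3: *switching points.* Let $\iota(t)$ be the least index attaining $\min_\alpha q_\alpha(t)$. The interval $I$ splits into finitely many maximal intervals, possibly single points, on which $\iota$ is constant. Call their endpoints switching points.

For $\alpha<\beta$, the set $\{q_\alpha\le q_\beta\}$ has at most $C$ components. It contains $\{\iota=\alpha\}$ and is disjoint from $\{\iota=\beta\}$. Alternations in the successive values of $\iota$ therefore have bounded length. By the Davenport–Schinzel bound, $I$ contains at most $C\nu^{1+\gamma}$ switching points.

*Step* 4: *the excluded set.* Let $B_j$ consist of the points within distance $2\rho$ of any bad point or switching point. It is covered by $C\lambda^{-1-d(1+\gamma)}$ intervals of length $C\rho^{1-2\gamma}$. The sum of the $\sigma$th powers of these lengths, over all $j$, is finite whenever
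$$\sigma>\frac{(2+\gamma)(1+d+d\gamma)}{r(1-2\gamma)}.\tag{16}$$
Thus the set $B$ of points belonging to infinitely many $B_j$ has dimension at most the right side of (16).

*Step* 5: *expansion outside $B$.* Let $t\notin B$ be interior to $J$. For all large $j$, the interval $[t-2\rho,t+2\rho]$ lies in a single $I$. On it, $\min_\alpha q_\alpha$ equals a single function $q$ with no bad points. In particular, $\operatorname{arsinh}q''$ varies there by at most $4\rho^\gamma$. Put
$$\Delta(\tau,s)=\frac{P(\tau+s)-2P(\tau)+P(\tau-s)}{s^2}.$$
For
$$|\tau-t|\le\rho,\qquad\rho/2\le s\le\rho,\tag{17}$$
relation (15) and the mean value theorem give $|\Delta(\tau,s)-q''(\xi)|\le C\rho^\gamma$ for some $\xi\in[t-2\rho,t+2\rho]$. Since $\operatorname{arsinh}$ has Lipschitz constant one, $\operatorname{arsinh}\Delta$ varies by at most $C2^{-j\gamma}$ on the region (17).

The regions for $j$ and $j+1$ share the point $(t,\rho/2)$, and $\sum_j2^{-j\gamma}<\infty$. Hence $\Delta(\tau,s)$ has a finite limit $\ell$ as $s\downarrow0$ with $|\tau-t|\le s$.

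Let $g(s)=[P(t+s)-P(t)]/s$ for $s\ne0$. Then
$$g(2s)-g(s)=\frac s2\Delta(t+s,|s|),\qquad g(s)-g(-s)=s\Delta(t,|s|).$$
Sum the first identity at $s/2,s/4,\dots$. This shows that the one-sided limits $g(0\pm)$ exist and that $g(s)=g(0\pm)+\ell s/2+o(s)$ on the respective sides. By the second identity the two limits agree. Thus $P$ has a second order expansion at $t$.

The set where no expansion exists does not depend on $\gamma$. Letting $\gamma\to0$ in (16) completes the proof. Q.E.D.

A bound on the dimensions of parallel sections does not by itself give the corresponding bound for a set. To pass from lines to $R^m$, we use almost all directions together with convexity.

LEMMA 3. *Let $w$ be a real-valued convex function on an open ball $U\subset R^m$, and let $\sigma\ge0$. Suppose its restriction to every line has a second order expansion outside a set of dimension at most $\sigma$. Then $w$ has a second order expansion outside a set of dimension at most $m-1+\sigma$.*

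*Proof.* We may assume $m\ge2$. Let $\Sigma$ be the set where $w$ has no expansion. An expansion exists at $b$ exactly when, for every integer $i\ge1$, there are an integer $j\ge1$ and a polynomial $q$ of degree at most two, with coefficients bounded by $j$, such that
$$|w(b+v)-q(v)|\le\|v\|^2/i\qquad\text{for }\|v\|\le1/j.$$
Hence $\Sigma$ is a Borel set. The same reasoning applies to expansions in a fixed direction.

Suppose that $m-1+\sigma<\tau<\dim\Sigma$. By Frostman's lemma [13, Chap. 8], there is a probability measure $\mu$, with compact support in $\Sigma$, whose $\tau$-energy $\iint\|b-v\|^{-\tau}\,d\mu(b)\,d\mu(v)$ is finite. The projection and slicing theorems [13, Thms. 9.7 and 10.7] give, for almost every unit vector $\theta$, a decomposition
$$\mu=\int_{\theta^\perp}\mu_\xi\,d\xi,$$
where $\mu_\xi$ is carried by the line $\xi+R\theta$ and has finite $(\tau-m+1)$-energy for almost every $\xi$. Such a measure $\mu_\xi$ vanishes on sets of dimension less than $\tau-m+1$. For these $\theta$, therefore, every Borel set $Y$ satisfies
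$$\dim\big(Y\cap(\xi+R\theta)\big)\le\sigma\ \text{ for all }\xi\quad\Longrightarrow\quad\mu(Y)=0.\tag{18}$$

Fix a countable dense set $\Theta$ of these directions. By (18), at $\mu$-almost every $b$, the function $w$ has a second order expansion along every $\theta\in\Theta$. At such a point $w$ is differentiable [16, Thm. 25.2]. The convex functions
$$w_{b,t}(v)=\frac{w(b+tv)-w(b)-t\nabla w(b)'v}{t^2},\qquad t\ne0,$$
have finite limits as $t\to0$ for $v$ in the dense set $R\Theta$. By [16, Thm. 10.8], they converge uniformly on bounded sets to a continuous function $Q_b$. It satisfies $Q_b(sv)=s^2Q_b(v)$ for all real $s$. It suffices to show that one of the $Q_b$ is a quadratic form.

The gradient of $w$ is continuous relative to the set where it exists [16, Thm. 25.5]. Thus $w_{b,t}$ depends continuously on $b$ in that set. By Egorov's theorem, there is a compact set $Y\subset\Sigma$ with $\mu(Y)>0$ such that $w_{b,t}(v)\to Q_b(v)$ uniformly for $b\in Y$ and $\|v\|\le1$. By scaling, the same is true for $v$ in any bounded set. In particular, $Q_b(v)$ is continuous in $b\in Y$.

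For a fixed $\theta$, the points $b\in Y$ that are isolated in $Y\cap(b+R\theta)$ form a Borel set with countable sections parallel to $\theta$. By (18), we can choose $b\in Y$ that is not isolated in this sense for any $\theta\in\Theta$. Given $\theta\in\Theta$, choose $b_j=b+t_j\theta\in Y$ with $0\ne t_j\to0$. For every $v$ and large $j$,
$$w_{b,t_j}(\theta+v)+w_{b,t_j}(\theta-v)-2w_{b,t_j}(\theta)=w_{b_j,t_j}(v)+w_{b_j,t_j}(-v).$$
In the limit,
$$Q_b(\theta+v)+Q_b(\theta-v)=2Q_b(\theta)+2Q_b(v).$$
By homogeneity and continuity, this parallelogram law holds for all pairs of vectors. A continuous function satisfying it is a quadratic form. Hence $w$ has a second order expansion at $b\in\Sigma$, a contradiction. Q.E.D.

*Proof of Proposition* 1. (a) It suffices to treat finite $r$. An admissible vector that is not regular is a critical value of $h$ on the interior of $X$. The critical values of a $C^r$ map from an open subset of $R^n$ to $R^m$ have zero Hausdorff measure in dimension $m-1+N/r$, by the Sard–Federer theorem [8, 3.4.3]. They therefore satisfy both bounds in (a).

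The regular vectors are covered by countably many balls $U$ from Lemma 1. On each chord of $\bar U$, formula (11) has the form in Lemma 2, with $d+1=N$. Apply Lemma 3 to $w(v)=\frac K2\|v\|^2-p(v)$ with $\sigma=2N/r$. This gives the dimension bound. Alexandrov's theorem [7, §6.4] states that a convex function has a second order expansion almost everywhere, and gives the assertion about measure.

(b), (d) Let $b\notin E$ be admissible. By (5), for some $a>0$ we have
$$p(b+v)\ge p(b)-\bar y'v-\frac a2\|v\|^2$$
for all small $v$. Since $f$ and $h$ are bounded on $X$, increasing $a$ makes this valid for all $v$. This is condition S. Proposition 2 with $\varepsilon=0$ now applies, because $\nabla_xL$ vanishes at an interior minimizing point.

(c) For an exact minimizing point we have $x\in W$, $f(x)=p(b+u)$ and $\nabla_xL=0$. Substitute (5) into (12), with $\|v\|=t\|u\|$ and $0<t\le1$. We obtain
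$$(\tilde y-\bar y+Hu)'v\le Ct^2\|u\|^2+o(\|u\|^2),$$
where the remainder depends only on $p$ and $b$. If $u\ne0$, maximizing over the direction of $v$ gives
$$\|\tilde y-\bar y+Hu\|\le\big(Ct+o(1)/t\big)\|u\|.$$
If $u=0$, the left side vanishes by (14). As $t$ is arbitrary,
$$\tilde y-\bar y=-Hu+o(\|u\|).$$
Since $cu=\tilde y-y$ and $\|u\|\le2\eta$, it follows that $(cI+H)u=-(y-\bar y)+o(\eta)$. Enlarge $c^*$ so that $c^*\ge2\|H\|$. Then $\|H(cI+H)^{-1}\|\le1$, and (8) follows. Q.E.D.

**4. Sharpness of the bounds on the exceptional set.** Let $D$ be the set of admissible $b$ at which S fails. We have just seen that $D\subset E$.

At points of $D$ the method itself fails: *with exact minimization and $c_k$ in a compact subset of $(0,\infty)$, the sequence $\{y_k\}$ converges for no starting point.* Indeed, if $y_k\to\bar y$, then $h(x_k)\to b$ by (2). Along a subsequence, $x_k\to x^*$ and $c_k\to a$. Passing to the limit gives
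$$L(x,\bar y,a)\ge L(x^*,\bar y,a)=f(x^*)\ge p(b)\qquad\text{for all }x\in X,$$
which is S. In particular, S cannot be omitted from Proposition 2.

PROPOSITION 3. *Let $1\le m\le n$.*

(a) *There are polynomial data with $\dim D=m-1$.*

(b) *If $n>m$, there are $C^\infty$ data whose admissible vectors form an open cube and are all regular, such that $D$ contains a dense $G_\delta$ subset of that cube. For every admissible $b$, the Hessian of the Lagrangian on the tangent space of the constraints is singular at every solution.*

(c) *If $2\le r<N$, there are $C^r$ data for which $D$ has positive measure. If $\max\{2,N\}\le r<\infty$ and $\sigma<N/r$, there are $C^r$ data with $\dim D\ge m-1+\sigma$.*

*Proof.* It suffices to take $m=1$. Adding $m-1$ variables $v_i\in[0,1]$ with constraints $v_i=b_i$ preserves $N$ and replaces $D$ by $D\times(0,1)^{m-1}$. Further variables $\zeta_i\in[-1,1]$ can be added, with cost $\|\zeta\|^2$, without changing $D$.

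(a) Take $f(x)=x$, $h(x)=x^2$ and $X=[-1,1]$. Then $p(b)=-\sqrt b$ on $[0,1]$, and $D=\{0\}$.

(b) Enumerate the rationals in $(0,1)$ as $t_1,t_2,\dots$. Put $\ell_j=1/[j(j+1)]$ and $z(t)=\sum_{t_j<t}\ell_j\in[0,1]$. Let $\Psi$ be a nondecreasing $C^\infty$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $X=[0,1]\times[-1,2]$, $h(t,z)=t$, and
$$f(t,z)=\Psi(-z)+\Psi(z-1)+\sum_{j=1}^\infty2^{-j}(t_j-t)\,\Psi\Big(\frac{z-z(t_j)}{\ell_j}\Big).$$
This function is $C^\infty$, since $\sum_j2^{-j}\ell_j^{-i}<\infty$ for every $i$.

For fixed $t$, the choice $z=z(t)$ minimizes all terms simultaneously. Hence
$$p(b)=-\sum_j2^{-j}\max\{b-t_j,0\},\qquad 0\le b\le1,$$
and every solution minimizes each term. This excludes $z=-1$ and $z=2$, so the admissible set is $(0,1)$. All derivatives of $\Psi$ vanish where $\Psi$ equals $0$ or $1$. Thus $\partial^2f/\partial z^2=0$ at every solution.

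The function $p$ has a concave corner at each $t_j$, so $t_j\in D$. For each integer $i$, the set of $b\in(0,1)$ satisfying S with $a=i$ and $|\bar y|\le i$ is relatively closed. Therefore $D$ is a dense $G_\delta$.

(c) We adapt the Cantor set construction used for counterexamples to Sard's theorem [23], [8, 3.4.4]. Here $n=N$. Put $B=2^N$, and choose
$$0<\lambda<\tfrac12,\qquad0<\mu<\nu<\lambda^r,\qquad\mu\le1/B.$$
If $r<N$ we can take $\mu=1/B$. If $r\ge N$ we can take any $\mu<2^{-r}$.

Start with $X=[0,1]^N$ as the cube of level zero. In the interior of each cube of level $j-1$, place $B$ disjoint closed cubes of side $\lambda^j$, always in the same pattern. Label them by digits $d(Q)\in\{0,\dots,B-1\}$. For each cube $Q$ of level $j$, choose a smooth function $0\le\chi_Q\le1$ equal to one on $Q$. By rescaling fixed functions, we arrange that their supports are disjoint within each level and lie in the parent cubes, and that their derivatives of order $i$ are $O(\lambda^{-ij})$.

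Put $\omega(0)=2/\nu+1$ and $\omega(d)=2/\nu$ for $d\ne0$, and define
$$h=\sum_{j\ge1}\mu^j\sum_{Q\text{ of level }j}d(Q)\chi_Q,\qquad f=-\sum_{j\ge1}\nu^j\sum_{Q\text{ of level }j}\omega(d(Q))\chi_Q.$$
Both functions are $C^r$. The points of the limiting Cantor set $\Gamma$ correspond to digit sequences $(d_j)$. At these points, $h=\sum\mu^jd_j$ and $f=-\sum\nu^j\omega(d_j)$.

Let $b\in h(\Gamma)$. We claim that $X(b)\subset\Gamma$. Suppose $x\notin\Gamma$ is feasible, and let $j$ be the first level at which $x$ lies in no cube. Then $x$ has digits $d_1,\dots,d_{j-1}$, and
$$b\in\sum_{i<j}\mu^id_i+\Big[0,\frac{(B-1)\mu^j}{1-\mu}\Big].$$
There is a feasible $x^*\in\Gamma$ with these same initial digits. For $\mu=1/B$, this follows by expansion in base $B$. For $\mu<1/B$, it follows because the displayed intervals are disjoint for different initial digits.

The terms of level less than $j$ in $f(x)$ and $f(x^*)$ agree. The remaining terms sum to at least $-(2/\nu+1)\nu^j$ at $x$, and to at most $-(2/\nu+2)\nu^j$ at $x^*$. Thus $x$ is not optimal. This proves the claim, and shows that $b$ is admissible.

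Except for countably many $b\in h(\Gamma)$, a solution has infinitely many nonzero digits. Replacing a nonzero $d_j$ by zero lowers $f$ by $\nu^j$ and changes $h$ by at most $B\mu^j$. Since $\nu>\mu$, condition S fails. So $D$ contains all but countably many points of $h(\Gamma)$.

For $\mu=1/B$ we have $h(\Gamma)=[0,1]$. Otherwise $h(\Gamma)$ is a self-similar Cantor set of dimension $\log B/\log(1/\mu)$, which tends to $N/r$ as $\mu\uparrow2^{-r}$. Q.E.D.

In example (b), second order sufficiency and noncriticality fail for every admissible $b$, so the convergence theorems of [2], [9], [12] apply to none of these problems. Proposition 1 gives linear convergence outside a set of dimension $m-1$, which is dimension zero when there is one constraint.

**5. Treatment of inequality constraints.** Suppose constraints $g_j(x)\le\beta_j$, $j=1,\dots,l$, with $g_j$ of class $C^r$, are added to (1). We now allow $m=0$. As in [2, §5], where the device is attributed to Rockafellar, write them as
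$$g_j(x)+z_j^2=\beta_j.$$
This adds $l$ variables and $l$ equations, so $N$ is unchanged.

For $\beta$ in a bounded open set, restrict $z$ to a box $[-\kappa,\kappa]^l$ with $\kappa^2>1+\beta_j-g_j(x)$ for all such $\beta$, all $j$ and all $x\in X$. Then $(b,\beta)$ is admissible exactly when the original problem is feasible and its solutions are interior to $X$.

Let $y^j$ be the multiplier for the $j$th inequality. If $\|y\|\le c$, minimization over $z$ gives $z_j^2=\max\{0,\beta_j-g_j(x)-y^j/c\}$, and the box is inactive. Iteration (2) becomes the usual one,
$$y_{k+1}^j=\max\{0,\ y_k^j+c_k[g_j(x_k)-\beta_j]\}.$$
Taking $\delta\le\frac12$ and $c^*\ge2\|\bar y\|$ ensures that $\|y\|\le c$ whenever $\|y-\bar y\|\le\delta c$.

Countably many bounded sets of $\beta$ cover $R^l$. Hence the multiplier estimates in (6) and (8) hold for the usual method at all admissible $(b,\beta)$ outside a set of dimension at most
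$$m+l-1+\frac{2(n-m+1)}r.$$
For these right-hand sides, the multipliers converge at least linearly from any given bounded set of starting values, provided $\inf_kc_k$ is large enough. Strict complementarity is not assumed.

**6. Conclusions.** For $C^\infty$ problems, with minimization over a compact set having the solutions in its interior, the multiplier estimate of [2] holds outside a set of right-hand sides of codimension at least one. No constraint qualification, second order condition or algebraic structure has to be assumed, and the codimension cannot be improved. Among classes $C^r$ with $r\ge2$, the exceptional set is guaranteed to have measure zero exactly when $r\ge n-m+1$. For finite $r$ in this range we have not determined its largest possible dimension. The supremum lies between $m-1+N/r$ and $\min\{m,\ m-1+2N/r\}$.
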